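# Isotropic Collisions in Two and Three Dimensions: Boltzmann's $H$ Is the Only Universal Entropy Insensitive to Fast Admixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H$-theorem for the spatially homogeneous Boltzmann equation holds for every collision kernel. We ask which other functionals share this property when only the classical isotropic kernels $\beta(|v-v_*|)\,b(\cos\theta)$ are allowed, in dimension two or three. Consider a functional on bounded densities of finite energy. Assume that it is lower semicontinuous for convergence in $L^1$ and in entropy, and that it does not jump up when a vanishing admixture of fast particles is added. We prove that if it is nonincreasing for all classical kernels, then it is a function of the mass and of $H$, nondecreasing in $H$. No locality, convexity or differentiability is assumed. The proof builds reflecting walls in velocity space out of Besicovitch sets. The admixture condition excludes functionals that feel the energy of the admixture. For those we prove a separate result: a universal Lyapunov functional that is continuous in the quadratic Wasserstein distance depends only on the conserved quantities.

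## 1. The Problem

Boltzmann's functional
$$H(f)=\int f\ln f\,dv$$
does not increase in time, whatever the law of interaction between the molecules. The question of its uniqueness is old. McKean [1] proved uniqueness for Kac's model, and Vedenyapin [2] for the Boltzmann equation. These results concern functionals of the trace form, that is, integrals of a function of the density.

Outside this class there are other Lyapunov functionals. For Maxwellian molecules, the Wasserstein distance to equilibrium decreases [3], and so does a Fourier distance [4]. The Fisher information decreases for the Landau equation [5] and for a wide class of Boltzmann kernels [6]. Each of these theorems has a condition on the kernel. In the opposite direction, Silvestre [7] used a kernel concentrated near one relative speed to show that the entropy production can increase. Such an example removes one candidate at a time.

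Gorban [8] studied the whole class of *universal* Lyapunov functions, those that do not depend on the rate constants. He characterized the convex ones by their behavior at partial equilibria, and constructed a rich family of them for every finite reaction mechanism [8,9]. He also observed that this abundance disappears when reactions of all orders are admitted together.

The Boltzmann equation lies between these two cases. It has infinitely many elementary reactions, but all of them are binary, and their rates cannot be chosen separately. If one collision is switched on, then so are all its translations and rotations. In particular, the kernel cannot single out a region of velocity space. One might expect this rigidity to produce further $H$-theorems.

We prove that in dimensions two and three it produces none, among lower semicontinuous functionals that are insensitive to a vanishing admixture of fast particles (Theorem 1). The proof follows the idea of [8] that a universal functional must respect partial equilibria. The main work is to create these equilibria from isotropic collisions. There are four steps.

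1. Grazing collisions with a fast admixture give linear kinetics on parallel planes in velocity space.
2. We arrange many such planes so that, around a given cube, they overlap in a set of very small volume. Because of recurrence in the plane, this set acts as a wall, and the cube equilibrates separately from the rest.
3. These partial equilibrations generate all rearrangements of the density.
4. Rearrangements and nonlinear collisions connect every density, in both directions, to the Maxwellian with the same mass and entropy.

Section 8 treats weakly continuous functionals that may depend on the energy.

## 2. Classical Kernels and the Uniqueness Theorem

Throughout, $d=2$ or $3$. The set of *states* $\mathcal X$ consists of the bounded functions $f\ge0$ on $\mathbb R^d$ with $\int f(1+|v|^2)\,dv<\infty$. The Boltzmann equation is
$$\partial_tf=Q(f,f),\qquad Q(f,g)(v)=\int_{\mathbb R^d}\int_{S^{d-1}}B\,\big[f(v')g(v_*')-f(v)g(v_*)\big]\,d\sigma\,dv_* .\tag{1}$$
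Here $v',v_*'=\frac12(v+v_*)\pm\frac12|v-v_*|\sigma$, and $\theta$ is the angle between $\sigma$ and $v-v_*$. We call a kernel *classical* if
$$B=\beta(|v-v_*|)\,b(\cos\theta),\qquad 0\le\beta\in C_c^\infty(0,\infty),\quad 0\le b\in C^\infty[-1,1].$$

We use two known facts.

**(F1)** For bounded $\beta$ and $b$, Equation (1) has a unique global solution for each initial state. It conserves mass, momentum and energy, and obeys the $H$-theorem [10]. Moreover,
$$\|f_t\|_\infty\le\|f_0\|_\infty\exp\Big(C_d\,t\,\|f_0\|_1\sup\beta\int b\,d\sigma\Big).$$
To obtain this bound, symmetrize to $\theta\le\pi/2$ and use the change of variable $v_*\mapsto v_*'$ from [11] in the gain term.

**(F2)** For a positive constant kernel, a solution starting from a nonzero state $g$ with finite fourth moment converges weakly to the Maxwellian $M_g$ with the same mass, momentum and energy [3,4,12].

We write $f_n\to f$ if $\|f_n-f\|_1\to0$ and $H(f_n)\to H(f)$.

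**Definition 1.** A functional $\Phi:\mathcal X\to\mathbb R\cup\{+\infty\}$ is *admissible* if:

(a) $f_n\to f$ implies $\Phi(f)\le\liminf\Phi(f_n)$;

(b) for every $f\in\mathcal X$ and every $0\le G\in C_c^\infty(\mathbb R^d)$,
$$\limsup_{\varepsilon\downarrow0}\ \limsup_{|y|\to\infty}\ \Phi\big(f+\varepsilon G(\cdot-y)\big)\le\Phi(f).$$

**Definition 2.** A functional is *universal* if it is nonincreasing along all solutions of (1) in $\mathcal X$, for all classical kernels.

**Theorem 1.** *Let $d=2$ or $3$. An admissible functional $\Phi$ is universal if and only if*
$$\Phi(f)=\Psi\Big(\int f\,dv,\ H(f)\Big),$$
*where $\Psi$ is nondecreasing in its second argument.*

Sufficiency is the $H$-theorem. Until the end of Section 6 we fix an admissible universal $\Phi$ and write $f\succeq g$ for $\Phi(f)\ge\Phi(g)$. By (a), if $f\succeq g_n$ and $g_n\to g$, then $f\succeq g$. We use this without further comment.

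To check convergence of entropies, put
$$\mathcal D(u)=\int|u|\ln\big(e+1/|u|\big)\,dv .$$
The integrand is an increasing concave function of $|u|$. For $0\le f,g\le A$ and any weight $w\ge0$, elementary pointwise inequalities give
$$\|f-g\|_1+|H(f)-H(g)|\le C_A\mathcal D(f-g),\qquad \mathcal D(u)\le\int\big(|u|(1+w)+e^{-w}\big)\,dv.\tag{2}$$
Both also hold with the integrals restricted to a subset. In particular, a uniformly bounded sequence converges in our sense if it converges in $L^1$ with the weight $1+|v|$. This is the case if it converges in $L^1$ and has bounded energy. We write $\|u\|_w=\int|u|w\,dv$.

## 3. Fast Admixture and Linear Kinetics on Planes

Let $k$ be a smooth, compactly supported, radial probability density on $\mathbb R^{d-1}$. For a unit vector $n$ put
$$k_nf(v)=\int_{n^\perp}k(h)f(v+h)\,dh .$$
Given finitely many unit vectors $n_j$ and bounded measurable functions $a_j\ge0$, consider the master equation with the generator
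$$\mathcal Lf=\sum_ja_j(v\cdot n_j)\,(k_{n_j}f-f).\tag{3}$$
The operator $\mathcal L$ is bounded and self-adjoint on $L^2$. Its semigroup preserves mass and positivity, and does not increase the maximum.

**Proposition 1.** *For all $f\in\mathcal X$ and $t\ge0$, $f\succeq e^{t\mathcal L}f$.*

*Proof.* By the product formula for bounded operators, it suffices to treat one direction $n$. Take nonnegative $\alpha\in C_c^\infty(\mathbb R)$ and $G\in C_c^\infty(\mathbb R^d)$. For $\varepsilon>0$ and large $R$, use the classical kernel
$$B=\varepsilon^{-1}\alpha(|v-v_*|-R)\,(R/2)^{d-1}k(R\theta/2),$$
where $k$ is regarded as a function of the radius. The angular factor has integral tending to one. The jump $h=v'-v$ has length $|v-v_*|\sin(\theta/2)$, which is bounded independently of $R$. Hence, for $w=1+\min(|v|,|v-Rn|)$,
$$\|Q(p,q)\|_w\le C_\varepsilon\|p\|_w\|q\|_1\tag{4}$$
uniformly in $R$.

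Write $q^R=q(\cdot-Rn)$. Let $p,q$ be continuous with compact support. Then $Q(p,p)=Q(q^R,q^R)=0$ for large $R$. In the mixed terms put $v_*=Rn+u$. As $R\to\infty$, the difference $|v-v_*|-R$ tends to $(u-v)\cdot n$, and the law of $h$ tends to $k(h)\,dh$ on $n^\perp$. Since $v_*'=v_*-h$, we get
$$Q(p,q^R)(v)\to\varepsilon^{-1}a_q(v\cdot n)(k_np-p)(v),\qquad a_q(s)=\int\alpha(u\cdot n-s)q(u)\,du,$$
$$Q(q^R,p)(Rn+u)\to\varepsilon^{-1}\tilde a_p(u\cdot n)(k_nq-q)(u),\qquad \tilde a_p(s)=\int\alpha(s-v\cdot n)p(v)\,dv .$$
The convergence is uniform, with supports in a fixed ball. By (4) and density, all four limits hold in the weighted norm, uniformly for $p,q$ in compact subsets of $L^1((1+|v|)\,dv)$.

Let $f_t,G_t$ start from $f,G$ and solve
$$\partial_tf_t=a_G\,(k_nf_t-f_t),\qquad \partial_tG_t=\varepsilon^{-1}\tilde a_f\,(k_nG_t-G_t).$$
These equations conserve the mass on each plane orthogonal to $n$, so $a_{G_t}=a_G$ and $\tilde a_{f_t}=\tilde a_f$. Therefore $f_t+\varepsilon G_t^R$ solves (1) up to a residual that tends to zero in $\|\cdot\|_w$.

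Let $F_t$ be the exact solution starting from $f+\varepsilon G^R$. By (4) and Gronwall's inequality, $\|F_t-f_t-\varepsilon G_t^R\|_w\to0$ as $R\to\infty$. By (F1), $F_t$ is bounded uniformly in $R$. So (2), with a large multiple of $w$ as the weight, shows that the difference of the entropies also tends to zero.

The second moment of $G_t$ is $O(1/\varepsilon)$, hence $\int\varepsilon G_t(1+|u|)\,du=O(\sqrt\varepsilon)$ and $\mathcal D(\varepsilon G_t)\to0$. Let $\varepsilon\to0$, and let $R=R(\varepsilon)\to\infty$ fast enough. Then $F_t\to f_t$, and
$$\Phi(f_t)\le\liminf\Phi(F_t)\le\limsup\Phi(f+\varepsilon G^R)\le\Phi(f).$$

This proves the claim for the coefficient $a_G$. Every bounded measurable $a\ge0$ is a bounded almost everywhere limit of such coefficients. The corresponding solutions converge by dominated convergence. $\square$

Condition (b) will not be used again.

**Proposition 2.** *We have $f\succeq f*\gamma$ for every centered isotropic Gaussian probability density $\gamma$. Moreover, let $f\succeq F_n$, where the $F_n$ have bounded maximum, mass and energy, and converge weakly to $F$. Then $f\succeq F$.*

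*Proof.* In (3) take one direction, jumps of scale $s$, and a constant rate $s^{-2}$. As $s\to0$, the central limit theorem gives the heat flow along $n^\perp$. Composing these flows for the $d$ coordinate directions proves the first claim.

For the second, $F_n*\gamma$ converges to $F*\gamma$ pointwise, with bounded maximum and energy. Hence $f\succeq F*\gamma$. Let the variance of $\gamma$ tend to zero. $\square$

## 4. Besicovitch Sets and Partial Equilibria

Write $v=(x,z)\in\mathbb R^{d-1}\times\mathbb R$, and let $\mathbb T=\mathbb R/\mathbb Z$. We need planes that are evenly spread over some values of $x$, the *windows*, and strongly compressed over the others. This is a weighted relative of Falconer's sets with prescribed projections [13]. The proof adapts the binary form of Besicovitch's construction used by Keich [14].

**Proposition 3.** *Let $X\subset\mathbb R^{d-1}$ be a cube. Let $W\subset X$ be a product of $d-1$ sets, each a finite union of compact intervals. For every $\varepsilon>0$ there are finitely many vectors $p_j\in\mathbb R^{d-1}$ and step functions $a_j\ge0$ on $\mathbb T$, with $\sum_j\int a_j=1$, such that $m(x,y)=\sum_ja_j(y-p_j\cdot x)$ satisfies*
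$$\int_{W\times\mathbb T}|m-1|<\varepsilon,\qquad \big|\{m>0\}\cap\big((X\setminus W)\times\mathbb T\big)\big|<\varepsilon .\tag{5}$$

*Proof.* Cover $X\setminus W$, up to measure $\varepsilon/2$, by finitely many open strips $\{s<x_i<s'\}$ whose closures do not meet $W$. For each strip in turn, list the $n$ affine functions
$$x_i-s-r(s'-s)/n,\qquad r=1,\dots,n.$$
Call the complete list $l_1,\dots,l_N$. Constants below do not depend on $n$.

On $W$, all $|l_j|$ lie between two positive constants. There, $|l_{j+1}/l_j|\le1+C/n$ except at the boundedly many changes of strip. Put
$$c_1=1,\qquad c_{j+1}=\frac{c_j}{\max\{1,\max_W|l_{j+1}/l_j|\}},\qquad \lambda_j=c_jl_j .$$
Then $|\lambda_1|\ge\dots\ge|\lambda_N|\ge c>0$ on $W$, and $|\lambda_j|\le|l_j|\le C$ on $X$. For $e\in\{0,1\}^N$ put
$$y_e(x)=\sum_je_j2^{-j}\lambda_j(x).$$
Let $m_0(x,y)$ count the arcs $y_e(x)+[0,2^{-N})$ in $\mathbb T$ that contain $y$. Its integral in $y$ is one.

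Let $x\in W$. If $e$ and $e'$ first differ at the place $j$, then
$$|y_e(x)-y_{e'}(x)|\ge|\lambda_j(x)|\Big(2^{-j}-\sum_{j<i\le N}2^{-i}\Big)\ge c\,2^{-N}.$$
Since also $|y_e(x)|\le C$, we have $m_0\le C_0$ on $W\times\mathbb T$.

Now let $x\in X$ lie in one of the open strips. Choose $j$ in its part of the list with $|l_j(x)|\le C/n$. For large $n$, this part continues for at least $c_xn$ more places, where $c_x>0$, and $|l_{j+i}(x)|\le C(1+i)/n$ at these places. So the arcs with given $e_1,\dots,e_{j-1}$ lie in one arc of length $C2^{-j}(1/n+2^{-c_xn})$. There are $2^{j-1}$ such groups, and therefore the measure of $\{y:m_0(x,y)>0\}$ tends to zero. By dominated convergence, so does the measure of $\{m_0>0\}$ over the part of $X$ covered by the strips.

Finally put $m(x,y)=q^{-1}\sum_{r=1}^qm_0(x,y+t_r)$. For independent uniform shifts $t_r$, the expectation of $\int_{W\times\mathbb T}|m-1|$ is at most $|W|C_0/\sqrt q$. Fix $q$ so that this is less than $\varepsilon$. Then choose $n$ so that the measure in the previous paragraph is less than $\varepsilon/(2q)$. Some choice of the shifts gives (5). $\square$

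For a bounded measurable set $U$ of positive measure, let $P_Uf$ equal the mean of $f$ on $U$, and equal $f$ elsewhere. This is the partial equilibrium of a master equation with symmetric transitions inside $U$.

**Proposition 4.** *For every $f\in\mathcal X$ and every such $U$, $f\succeq P_Uf$.*

*Proof.* We first treat a cube. Translations and dilations of velocity space preserve the hypotheses on $\Phi$, so take $I=I_0\times[-1,1]$ with $I_0=[-1,1]^{d-1}$. Let $P'f$ be obtained by averaging $f$ over $x\in I_0$ for each $|z|\le1$. We prove $f\succeq P'f$. Steps 1–5 are written for $d=3$.

*Step 1: the master equation.* We will choose large numbers $T,K,L$ and a small $\varepsilon$, in this order. Constants $C$ depend only on $f$, and subscripts indicate further dependence. Put $A=\|f\|_\infty$. Fix $k$ positive for $|h|\le3$ and zero for $|h|\ge4$. Apply Proposition 3 to
$$X=[-L^2,L^2]^2,\qquad W=\Big([-1,1]\cup\bigcup_{i=1}^K[iL-5,iL+5]\Big)^2 .$$
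The distant windows will collect the small mass that leaks from $I$ before it becomes too dilute.

For small $\delta>0$, use in (3) the coefficients
$$a_j^\delta(x,z)=a_j(z/\delta-p_j\cdot x)\,\mathbf 1_{[-1,1]}(z-\delta p_j\cdot x),$$
with jumps along the planes $z-\delta p_j\cdot x=\mathrm{const}$. Put $m^\delta=\sum_ja_j^\delta$ and $F_t^\delta=e^{t\mathcal L}f$. As $\delta\to0$, we have $\int m^\delta dz\to2$ uniformly in $x$. Over $X$, the function $m^\delta$ equals $m(x,z/\delta)\mathbf 1_{|z|\le1}$ outside a set of measure $O(\delta)$.

The rates are bounded independently of $\delta$, so the energy of $F_T^\delta$ is bounded too. Along a subsequence, $F_T^\delta$ converges weakly to some $F$ with $0\le F\le A$. By Propositions 1 and 2, $f\succeq F$. The solution does not change where $m^\delta=0$. Hence $F=f$ for $|z|>1$, and (5) gives
$$\int_{(X\setminus W)\times\mathbb R}|F-f|\le2A\varepsilon .\tag{6}$$

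The planes become horizontal as $\delta\to0$. Thus, for every Lipschitz function $\psi$,
$$\int\psi\,(F-f)=\lim_{\delta\to0}\int_0^T\!\!\int m^\delta F_t^\delta\,(k*\psi-\psi)\,dv\,dt,\tag{7}$$
where the convolution is in $x$.

*Step 2: mixing inside the cube.* By self-adjointness, the Dirichlet form at time $T$ satisfies
$$\sum_j\iint a_j^\delta(v)\,k(h)\,|F_T^\delta(v+h_j)-F_T^\delta(v)|^2\,dh\,dv\le\|f\|_2^2/T .$$
Here $h_j$ is the horizontal vector $h$ rotated into the $j$th plane, so that $h_j\to h$.

Let $\zeta(v,h)$ be continuous, with $|\zeta|\le1$ and with compact support in the set where $v$ and $v+h$ are interior to $I$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_j\iint a_j^\delta\,k\,\zeta\,\big(F_T^\delta(v+h_j)-F_T^\delta(v)\big)\Big|\le C/\sqrt T .$$
Each $a_j^\delta$ is invariant under the shift by $h_j$. So the sum equals
$$\iint m^\delta(v)\,k(h)\,F_T^\delta(v)\,\big(\zeta(v-h,h)-\zeta(v,h)\big)\,dh\,dv+o(1).$$
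By (5), replacing $m^\delta$ by $1$ costs at most $C\varepsilon+o(1)$. Pass to the limit and take the supremum over $\zeta$. Since $k$ is bounded below on $I_0-I_0$, we obtain
$$\|F-P'F\|_{L^1(I)}\le C/\sqrt T+C\varepsilon .\tag{8}$$

*Step 3: little mass leaves the cube.* Put $\ell_\rho(x)=\ln^+(|x|/\rho)$. The Laplacian of $\ell_\rho$ is a measure of mass $2\pi$ on the circle $|x|=\rho$. Since $k$ is radial, $k*\ell_\rho-\ell_\rho$ is nonnegative, vanishes at distance more than $4$ from this circle, and has an integral independent of $\rho$. The function
$$\chi=1-\frac{\ell_2-\ell_{L/2}}{\ln(L/4)}$$
equals one on $I_0$, vanishes for $|x|\ge L/2$, and satisfies $\|k*\chi-\chi\|_1\le C/\ln L$.

Use (7) with $\psi=\varphi(z)\chi(x)$, where $\varphi$ is Lipschitz and $|\varphi|\le1$. Apply (6) outside $I$ and take the supremum over $\varphi$. This gives
$$\|P'F-P'f\|_{L^1(I)}\le C_T/\ln L+C\varepsilon .\tag{9}$$
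With $\psi=\ell_1$, Equation (7) gives $\int\ell_1F\le C_T$. Consequently
$$\int_{|x|\ge\sqrt L}(F+f)\le C_T/\ln L .\tag{10}$$

*Step 4: the leak carries little entropy.* Put $x_i=(iL,iL)$ and
$$\omega(x)=\frac1K\sum_{i=1}^K\big(\ell_1(x-x_i)-\ln|x_i|\big).$$
The function $k*\omega-\omega$ is supported in $W$ and is at most $4/K$. By (5),
$$\int_{W\times\mathbb R}m^\delta F_t^\delta\le\|f\|_1+2A\varepsilon+o(1).$$
Therefore (7) gives $\int\omega F\le\int\omega f+C_T/K$. As $L\to\infty$, $\omega$ tends to zero pointwise and $|\omega(x)|\le|x|$, so $\int\omega f\to0$.

For large $L$ we have three lower bounds:

- $\omega\ge-2/\sqrt L$ for $|x|\le\sqrt L$;
- $\omega\ge-K^{-1}\ln L-C_K$ everywhere, because at most one $x_i$ is within $L/2$ of $x$;
- $\omega\ge\frac13\ln|x|$ for $|x|\ge L^2$.

By (10), the negative part of $\omega$ contributes at most $C_T/K+o(1)$ to $\int\omega F$ in absolute value. Thus
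$$\int_{|x|\ge L^2}(F+f)\ln|x|\le C_T/K+o(1)\qquad(L\to\infty),\tag{11}$$
uniformly for $\varepsilon\le1$.

*Step 5: convergence.* We estimate $\mathcal D(F-P'f)$ on four parts of the layer $|z|\le1$. By concavity, a set of volume $V$ on which $\int|u|\le\mu$ contributes at most $\mu\ln(e+V/\mu)$ to $\mathcal D(u)$.

- On $I$, use (8) and (9).
- Over the other windows, the volume is at most $C_K$, and (10) applies.
- Over $X\setminus W$, the volume is at most $8L^4$, and (6) applies.
- Outside $X$, use (2) with $w=3\ln|x|$, together with (11).

Choosing $T$, then $K$, then $L$, and then $\varepsilon$ makes the sum arbitrarily small. Hence $f\succeq P'f$.

For $d=2$, take $X=[-L^2,L^2]$, $W=I_0$ and $\ell_\rho=(|x|-\rho)^+$. Replace the denominator in $\chi$ by $L/2-2$. Steps 1–3 are unchanged and give $\int|x|F\le C_T$. This implies (11) directly, and Step 5 applies.

*Step 6: general sets.* Two averagings of the type $P'$, with different normal directions, compose to $P_I$. Let $U$ be a connected finite union of open cubes. The cyclic products of the corresponding orthogonal projections converge strongly in $L^2(U)$ to the projection onto the intersection of their ranges [15]. This intersection consists of the constants, so $f\succeq P_Uf$.

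Finally, every bounded measurable set is a limit in measure of such unions inside a fixed ball. Indeed, components can be joined by chains of small cubes of arbitrarily small total volume. $\square$

## 5. Rearrangements

Two states are *equimeasurable* if $|\{f>c\}|=|\{g>c\}|$ for all $c>0$. Let $f^*$ be the symmetric decreasing rearrangement of $f$. It belongs to $\mathcal X$, and $\|f^*-g^*\|_1\le\|f-g\|_1$ [16].

**Proposition 5.** *If $f,g\in\mathcal X$ are equimeasurable, then $\Phi(f)=\Phi(g)$.*

*Proof.* We first exchange the values of a state that is constant on each of two disjoint equal cubes $U$ and $U'$. The method is that of a counterflow heat exchanger. It is used for Markovian thermal processes in [17].

Cut each cube into $n$ equal parts. Average over $U_i\cup U_j'$ for all pairs $(i,j)$ in lexicographic order. Follow a particle that starts in $U_i$. It first takes part in the averaging $(i,1)$. After each averaging, one of the two indices increases by one, each with probability $1/2$. The particle ends in $U'$ if the first index exceeds $n$ before the second does.

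For fixed $\eta>0$ and $i\ge\eta n$, the probability of this tends to one by the law of large numbers. The same holds with the cubes interchanged. So the resulting states converge to the state with the two values exchanged.

Now let $Ef$ be obtained by averaging $f$ on each cell of a fine grid inside a large cube $C$. By Proposition 4 and the exchanges, $f\succeq\pi Ef$ for every permutation $\pi$ of the cells. Choose $\pi$ to put the values of $Ef$ in the same order as those of $Eg$. Then
$$\|\mathbf 1_C(\pi Ef-Eg)\|_1=\|(\mathbf 1_CEf)^*-(\mathbf 1_CEg)^*\|_1\le\|\mathbf 1_CEf-f\|_1+\|\mathbf 1_CEg-g\|_1 .$$
Refine the grid and enlarge the cube. Then $\pi Ef$ tends to $g$ in $L^1$, and $H(\pi Ef)=H(Ef)\to H(f)=H(g)$. Hence $f\succeq g$, and by symmetry $g\succeq f$. $\square$

Let $f\oplus g$ be the symmetric decreasing state whose distribution function is the sum of those of $f$ and $g$. To obtain an equimeasurable state, cut $f$ and $g$ into unit slabs and place the slabs alternately. This shows that $f\oplus g\in\mathcal X$, that mass and $H$ are additive, and that $g_n\to g$ implies $f\oplus g_n\to f\oplus g$. It also allows us to apply Proposition 4 to a union of bounded sets taken from different summands.

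## 6. Maxwellian Bath and Proof of the Uniqueness Theorem

Nonlinear collisions can now be applied to a part of the gas.

**Proposition 6.** *Let $\lambda,g\in\mathcal X$, where $g\ne0$ has finite fourth moment. Then $\lambda\oplus g\succeq\lambda\oplus M_g$.*

*Proof.* Take a classical kernel $B=\beta(|v-v_*|)\le1$ with support in $[r_0,r_1]$. Let $g_t$ be the solution starting from $g$.

For large $\rho$, cut $\lambda\oplus(g\mathbf 1_{|v|>\rho})$ into grid cubes of diameter less than $r_0$. Move these cubes to a coarse lattice outside the ball of radius $\rho$, at mutual distances greater than $r_1$, keeping the energy finite. The resulting state $p_\rho$ satisfies $Q(p_\rho,p_\rho)=0$.

The four velocities in a collision are within $r_1$ of each other. So, for $w=1+|v|$,
$$\|Q(u,q)\|_w+\|Q(q,u)\|_w\le C\|u\|_w\|q\|_1 .$$
The function $g_t+p_\rho$ solves (1) up to a residual of norm at most $C\int_{|v|>\rho-r_1}g_tw$. The state $g\mathbf 1_{|v|\le\rho}+p_\rho$ is equimeasurable with $\lambda\oplus g$. By Gronwall's inequality and (F1), the solution starting from it has the form
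$$g_t\mathbf 1_{|v|\le\rho}+p_\rho+u_\rho,$$
where $u_\rho$ is uniformly bounded and $\|u_\rho\|_w\to0$ as $\rho\to\infty$. By (2), the symmetric rearrangement of this solution converges to $\lambda\oplus g_t$. Hence $\lambda\oplus g\succeq\lambda\oplus g_t$.

Let $\beta\uparrow1$. Since $w(v')\le w(v)+w(v_*)$, Gronwall's inequality extends this relation to the solution $g_t$ for the constant kernel.

Let $E$ denote averaging on all cells of a fixed grid. Proposition 4 and a limit give $\lambda\oplus g_t\succeq\lambda\oplus Eg_t$. The states $Eg_t$ have bounded maximum and energy, so $Eg_t\to EM_g$ by (F2). Refining the grid completes the proof. $\square$

A centered Maxwellian $M$ of mass $\mu$ satisfies
$$H(M)=\mu\,(\ln\max M-d/2).\tag{12}$$
Thus it is determined by its mass and entropy. Let $M[f]$ be the centered Maxwellian with the mass and entropy of $f$. The next proposition describes a reversible process in which a state is drained into a Maxwellian from its top level down.

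**Proposition 7.** *Let $s\ne0$ be a state with finitely many values. Let $M_0$ be a centered Maxwellian with $\max M_0>\max s$. For $0<c\le\max s$, let $M^c$ be the centered Maxwellian for which $\min(s,c)\oplus M^c$ has the mass and entropy of $s\oplus M_0$. Then, for every $\lambda\in\mathcal X$, the value*
$$\Phi\big(\lambda\oplus\min(s,c)\oplus M^c\big)$$
*does not depend on $c$.*

*Proof.* Let $\mu_0$ be the mass of $M_0$, and put $V(u)=|\{s>u\}|$. The mass of $M^c$ is $\mu=\mu_0+\int_c^{\infty}V(u)\,du$. By (12),
$$\mu\ln\max M^c=\mu_0\ln\max M_0+\int_c^\infty V(u)\,(1+d/2+\ln u)\,du>\mu\ln c .$$
Hence $\max M^c>c$ along the whole path.

Consider one small step. Let a set of volume $V$ have the level $c$, and let $M$ be a Maxwellian with $\max M>c$. We change the level to $c'$, with $\Delta=|c-c'|$ small. Take the shell
$$S=\{c'-\eta<M<c'\}\ \text{ if }c'<c,\qquad S=\{c'<M<c'+\eta\}\ \text{ if }c'>c .$$
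Choose $\eta$ so that $\int_S(c'-M)=V(c-c')$. Then $\eta=O(\sqrt\Delta)$.

Averaging over the set and the shell gives both the level $c'$. It changes $M$ to a radial state $\tilde M$. By Proposition 6, we may then replace $\tilde M$ by $M'=M_{\tilde M}$.

The total $H$ does not increase in this step. For a lower bound, use convexity and the fact that $\ln M$ is a collision invariant:
$$H(M')-H(M)\ge\int(\tilde M-M)(1+\ln M)=V(c-c')(1+\ln c)+O(\Delta^{3/2}).$$
The value of $H$ on the set changes by at least $V(c'-c)(1+\ln c)$. So the total loss is $O(\Delta^{3/2})$, uniformly on compact sets of parameters with $0<c<\max M$.

Pass between two given levels, in either direction, in $O(n)$ steps of size $O(1/n)$. Include the intermediate values of $s$ among the division points. At each stage, the Maxwellian has the mass of $M^c$, and its entropy is within $O(n^{-1/2})$ of $H(M^c)$. By induction, for large $n$ the parameters stay in a fixed compact set of the required kind. Letting $n\to\infty$ gives the relation $\succeq$ in both directions. $\square$

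*Proof of Theorem 1.* We show that $\Phi(f)=\Phi(M[f])$ for every nonzero state $f$.

*From $f$ to $M[f]$.* Averaging on a fine grid in a large cube gives $f\succeq s\oplus\lambda$. Here $s$ has finitely many values and $\lambda$ is the tail of $f$. Take a very small part of the top level set of $s$, rearrange it into a ball, and apply Proposition 6.

A uniform ball of level $c$ produces a Maxwellian with the maximum
$$c\,\omega_d\Big(\frac{d+2}{2\pi}\Big)^{d/2}\ge2c,$$
where $\omega_d$ is the volume of the unit ball and $d=2,3$. So Proposition 7 allows us to drain the rest of $s$ into this Maxwellian, down to any positive level.

Let this level tend to zero, then let the ball shrink, and then refine the grid and enlarge the cube. The mass and entropy of the Maxwellian tend to those of $f$, and those of the other summands tend to zero. Hence $f\succeq M[f]$.

*From $M[f]$ to $f$.* First let $f=s\oplus M_0$, with $s$ and $M_0$ as in Proposition 7. Put $M=M[f]$ and $V=|\{s>0\}|$. For small $c>0$, choose $c_1$ such that
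$$\int_{c<M<c_1}(M-c)=cV.$$
Average this shell together with an empty set of volume $V$, and apply Proposition 6 to the modified $M$. We get $M\succeq\min(s,c)\oplus M'$, where $M'\to M$ as $c\to0$.

Let $M_0'$ be the centered Maxwellian for which $s\oplus M_0'$ has the mass and entropy of $\min(s,c)\oplus M'$. Then $M_0'\to M_0$, so $\max M_0'>\max s$ for small $c$. Proposition 7 gives $M\succeq s\oplus M_0'$. In the limit, $M[f]\succeq f$.

For general $f$, approximate $f^*$ by states $f_n=s_n\oplus M_n$ of the same mass. Here $s_n\le\|f\|_\infty$ has finitely many values, and $M_n$ has a small mass and the maximum $2\|f\|_\infty$. After mass-preserving dilations with factors tending to one, we also have $H(f_n)\le H(f)$. Convolution with a Gaussian (Proposition 2) then gives $M[f]\succeq M[f_n]\succeq f_n$. Hence $M[f]\succeq f^*$, and $\Phi(f^*)=\Phi(f)$.

Thus $\Phi$ depends only on the mass and $H$. Monotonicity in $H$ follows from Proposition 2 applied to Maxwellians. $\square$

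## 7. Examples

Every functional that is continuous for our convergence is admissible. Indeed, $\mathcal D(\varepsilon G(\cdot-y))\to0$ uniformly in $y$. This includes all continuous functions of $H$ and of finitely many integrals
$$\int\varphi(v_1,\dots,v_r)\,f(v_1)\cdots f(v_r)\,dv_1\cdots dv_r$$
with bounded $\varphi$.

The integrals $\int f^q$ with $q>1$, the unweighted $L^2$ Sobolev norms, and the Fisher information $\int|\nabla f|^2/f$ are also admissible. They are lower semicontinuous in $L^1$, and (b) follows from the triangle inequality or from subadditivity. Sums of admissible functionals with positive coefficients are admissible.

Consequently, if $\Phi_1$ is any of these functionals and is not a function of mass and $H$, then $H+\varepsilon\Phi_1$ increases along some solution with a classical kernel, however small $\varepsilon>0$ is. For a finite mechanism, small corrections to $H$ do give new universal functions [8].

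Condition (b) cannot simply be omitted. The energy satisfies (a) and is universal. So is the functional that equals zero on radial states and one on all others.

## 8. Weakly Continuous Functionals that Depend on the Energy

The distances to equilibrium in [3,4] involve $M_f$ and need not satisfy (b). For functionals continuous in the Wasserstein distance there is a direct argument. Let $\mathcal P_2$ be the space of probability measures with finite second moment, with the quadratic Wasserstein distance.

**Theorem 2.** *Let $d=2$ or $3$, and let $\Phi:\mathcal P_2\to\mathbb R$ be continuous and universal. Then $\Phi$ depends only on momentum and energy.*

*Proof.* For a bounded continuous kernel, the Wild sum [12] defines solutions with measure data, and these depend continuously on the data in $\mathcal P_2$. So $\Phi$ is nonincreasing along them whenever the kernel is classical.

For positive measures $\mu,\nu$ of equal mass at most one, write $\mu\trianglerighteq\nu$ if $\Phi(\lambda+\mu)\ge\Phi(\lambda+\nu)$ for all positive $\lambda$ of the complementary mass and finite energy. This relation is transitive and is preserved by sums and limits.

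Let $\sigma_S$ be the uniform probability measure on the sphere $S$ with diameter $[a,a']$. Take $\lambda$ absolutely continuous. Let angle-independent kernels decrease to the normalized indicator of $|v-v_*|=|a-a'|$. For the limit kernel, only the two atoms collide, and
$$\lambda+m_t(\delta_a+\delta_{a'})+2(m_0-m_t)\sigma_S,\qquad \dot m_t=-m_t^2,$$
is an exact solution. Dominated convergence and Gronwall's inequality give convergence of the solutions in total variation. The energy is conserved, so they converge in $\mathcal P_2$.

Let $t\to\infty$ and use the density of absolutely continuous measures $\lambda$. We obtain $m_0(\delta_a+\delta_{a'})\trianglerighteq2m_0\sigma_S$. By sums and limits, every centrally symmetric measure on $S$ dominates the uniform measure of the same mass.

For the reverse relation, let $U$ be a symmetric pair of small caps around $a$ and $a'$. Put $p=\sigma_S(U)$, and let $\sigma_U$ be the normalized restriction of $\sigma_S$ to $U$. Applying the last statement to the part outside $U$ gives
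$$m\sigma_S\trianglerighteq mp\,\sigma_U+m(1-p)\,\sigma_S .$$
Iterate, and then shrink the caps. This gives $2m_0\sigma_S\trianglerighteq m_0(\delta_a+\delta_{a'})$.

Thus replacing a pair of equal atoms by the uniform measure on its sphere does not change $\Phi$. An Euler step for the constant kernel, applied to a finitely supported measure, consists of finitely many such replacements. By continuity, every sufficiently small Euler step preserves $\Phi$, and so does the flow itself. By (F2), $\Phi(f)=\Phi(M_f)$ on a dense subset of $\mathcal P_2$. Continuity completes the proof. $\square$

## 9. Discussion

For a finite mechanism, the partial equilibria criterion leaves room for many universal Lyapunov functions [8,9]. For the Boltzmann equation in two and three dimensions, and among admissible functionals, it leaves only $H$. The symmetry of the kernel does not change this, because a small fast admixture selects planes, and a Besicovitch arrangement of planes selects regions. Any $H$-theorem for another admissible functional, such as the one in [6], must therefore contain a condition on the kernel.

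Theorem 1 is a statement about functionals. Its proof takes limits and introduces new admixtures repeatedly. It does not assert that one solution connects two given states.

Two questions remain open. The admixtures have vanishing mass but large energy, so neither theorem covers all strongly continuous functionals on the set of states with fixed mass, momentum and energy. Also, Step 3 of Proposition 4 uses recurrence in dimension $d-1$, and the argument does not extend to $d\ge4$.
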